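# OPTIMAL SUPERLINEAR CONVERGENCE WITHOUT IDENTIFIABLE SURFACES, FOR ALMOST EVERY TILT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with Lipschitz gradient is to be minimized over an arbitrary closed convex set in $\mathbb R^n$, using only gradients and Euclidean projections. It is shown that, for almost every linear perturbation of the objective, a randomized algorithm finds the limit of any bounded gradient projection sequence to accuracy $\epsilon$ with $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ projections and as many gradients. No identifiable surface, semismoothness, or second-order condition is assumed. For strongly convex objectives and perturbations uniform on a ball, the bound holds in expectation, uniformly over all feasible sets. For $n\ge4$, the constant 2 is optimal, even if the objective is a known quadratic and the solution lies on a class-$C^2$ identifiable surface.

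**Key words.** constrained optimization, identifiable surfaces, superlinear convergence, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 65H10, 42B25

## 1. Introduction.

We consider the family of problems

$$\min_{x\in\Omega}\ F(x)-c^Tx, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, $\nabla F$ is Lipschitz continuous, and $c\in\mathbb R^n$ is called the *tilt*. An algorithm may evaluate $\nabla F$ and the Euclidean projection $P$ onto $\Omega$. We ask how fast it can converge when $F$ and $\Omega$ are arbitrary and only $c$ is typical.

The usual route to fast convergence is to find a smooth problem hidden inside (1). Extending work of Burke and Moré [2], Wright [25] introduced class-$C^p$ identifiable surfaces. He showed that gradient projection and Newton-like methods reach such a surface in finitely many steps when they converge to a nondegenerate solution on it. He also showed that, for $p\ge2$, $P$ is $C^{p-1}$ on an associated open set. If the surface and $F$ are of class $C^3$ and second-order conditions hold, a finite-difference Newton method therefore needs only $O(\log\log(1/\epsilon))$ projections to reach accuracy $\epsilon$. Lewis [12] and Drusvyatskiy and Lewis [7] developed the theory further. For semialgebraic data, the required structure is present for almost every tilt [1], [6].

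General convex sets behave differently. Let $q_1,q_2,\dots$ enumerate the rationals in $[0,1]$, and set

$$\Omega_1=\Big\{(\xi_1,\xi_2)\ \Big|\ \xi_2\ge \xi_1^2+\sum_k2^{-k}|\xi_1-q_k|\Big\}.$$

With $F=0$, a set of tilts of positive measure gives a solution with $\xi_1\in(0,1)$ irrational. An identifiable surface through such a point would be a $C^1$ arc of the boundary, which the dense corners exclude. For some convex sets, $P$ even fails to be directionally differentiable [20].

The standard alternatives also need hypotheses on $P$. Nonsmooth Newton methods assume semismoothness [17], and quasi-Newton analyses assume strengthened forms of differentiability at the solution [10], [24]. Without such hypotheses, the worst case over all tilts requires order $\log(1/\epsilon)$ evaluations, even for unconstrained strongly convex problems [14, Chap. 7].

We determine the complexity for a typical tilt, including its leading constant. Write

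$$M(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

For every $F$ and $\Omega$ and almost every $c$, a bounded gradient projection sequence converges to a stationary point. A randomized algorithm finds that point to accuracy $\epsilon$, with probability one, in $(2+o(1))M(\epsilon)$ evaluations (Theorem 3.3). Equivalently, the error after $k$ evaluations is at most $k^{-(1/2-o(1))k}$. The leading term depends on neither the dimension nor the conditioning.

For strongly convex $F$ and $c$ uniform on a ball, the bound also holds in expectation, uniformly in $\Omega$. It takes effect once the number of required digits exceeds a polynomial in $n$ and the condition number (Theorem 3.5).

For $n\ge4$, no algorithm improves the constant 2, even if it is also given derivatives of $P$ (Theorem 4.1). The hard problems have a fixed quadratic objective, and their solutions satisfy Wright's nondegeneracy and second-order conditions on a class-$C^2$ identifiable surface. To leading order, such a surface therefore guarantees no better rate than an arbitrary convex set does.

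Superlinear convergence with no rate follows readily from Rademacher's theorem and finite differences. The work lies in obtaining a rate and proving it optimal. The rate comes from the fact that, at almost every point, the errors of linear approximation of a Lipschitz map at successive scales are square summable. This principle is due to Stein and Zygmund [23] and Dorronsoro [5]. Hytönen and Naor [9] used the heat semigroup to control its dependence on the dimension, and we do the same. Finite-difference Newton steps and Shamanskii's reuse of one Jacobian for several steps are classical [16].

Rates of the form $k^{-k/2}$ are known for quasi-Newton methods when the Hessian is Lipschitz continuous [11], [19]. We know of no earlier superlinear rate that covers every convex feasible set. Average-case results for zero finding [15] take the whole function to be random. Our upper bounds randomize only the tilt and the algorithm, in the spirit of smoothed analysis [21]; see [3] for random quadratic perturbations. All results concern the tilted problem and assume exact arithmetic.

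Section 2 proves the approximation estimate, §3 analyzes the algorithms, and §4 gives the lower bound.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^n)$. Lebesgue measure is written $|\cdot|$, and $\log$ has base 2. The vectors $h,h_0,h_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

## 2. Approximate linearity of the projection operator.

We make the following assumption about (1).

*Assumption* 1. $\Omega$ is nonempty, closed, and convex, and $\nabla F$ is Lipschitz continuous on $\Omega$ with constant 1.

The value 1 can be arranged by dividing the objective by a known Lipschitz bound. We use Robinson's normal map [18],

$$\Phi(y)=y-P(y)+\nabla F(P(y)). \tag{2}$$

This map is 2-Lipschitz. If $\Phi(y^*)=c$, then $x^*=P(y^*)$ is stationary for (1), that is, $c-\nabla F(x^*)$ is normal to $\Omega$ at $x^*$. The results of this section hold for every Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$.

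**DEFINITION 1.** For $i\in\mathbb Z$, let $r_i=2^{-i}$ and

$$A_i(y)=\mathbb E\,\Phi'(y+r_ih)=r_i^{-1}\,\mathbb E\big[(\Phi(y+r_ih)-\Phi(y))h^T\big],$$

$$\beta_i(y)=r_i^{-1}\Big(\mathbb E\|\Phi(y+r_ih)-\Phi(y)-r_iA_i(y)h\|^2\Big)^{1/2}+\|A_{i+1}(y)-A_i(y)\|_F.$$

A point $y$ is *regular* if $\Phi'(y)$ exists and is nonsingular, and $\sum_{i\ge0}\beta_i(y)^2<\infty$.

The two expressions for $A_i$ agree by Gaussian integration by parts. The second shows, by dominated convergence, that $A_i(y)\to\Phi'(y)$ wherever the derivative exists. This convergence can be arbitrarily slow, so our algorithm estimates the matrix $A_i$ belonging to its current scale.

**LEMMA 2.1.** *Let $\Phi$ be $K$-Lipschitz, let $D$ be a ball of radius $\varrho$, and set $S(y)=\sum_{r_i\le\varrho}\beta_i(y)^2$. Then, for $1\le p<\infty$,*

$$\Big(\frac1{|D|}\int_DS^p\Big)^{1/p}\le CK^2n^3p^2\,3^{n/p}. \tag{3}$$

*Proof.* Let $H_t\varphi(y)=\mathbb E\varphi(y+\sqrt t\,h)$. We use the classical inequalities [22]

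$$\Big\|\sup_tH_t|\varphi|\Big\|_q\le\frac q{q-1}\|\varphi\|_q\quad(q>1),\qquad \Big\|\int_0^\infty\|\nabla H_t\varphi\|^2dt\Big\|_p\le2p\,\|\varphi^2\|_p. \tag{4}$$

To check the constants, start a Brownian motion $W$ from Lebesgue measure and consider the martingale $X_s=H_{T-s}\varphi(W_s)$. By time reversal,

$$\mathbb E[X_{T-t}\mid W_T=y]=H_{2t}\varphi(y),$$

$$\mathbb E[\langle X\rangle_T\mid W_T=y]=\int_0^TH_t\big(\|\nabla H_t\varphi\|^2\big)(y)\,dt\ge\int_0^T\|\nabla H_{2t}\varphi(y)\|^2dt.$$

Now apply Jensen's inequality, Doob's inequality, and the Garsia–Neveu inequality $\mathbb E\langle X\rangle_T^p\le p^p\,\mathbb E|X_T|^{2p}$ [4], and let $T\to\infty$.

By duality, the first inequality in (4) has the following consequence, which is immediate for $p=1$.

(∗) Applying a possibly different operator $H_t$ to each term of a sum or integral of nonnegative functions increases the $L^p$ norm of the result by a factor of at most $p$.

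Let $f$ be a scalar $K$-Lipschitz function with compact support, and set $G_t=\|\nabla^2H_tf\|_F^2$ and $G=\int_0^\infty G_t\,dt$. Applying (4) to the partial derivatives of $f$ gives

$$\|G\|_p\le2pnK^2|\operatorname{supp}f|^{1/p}. \tag{5}$$

Fix $y$ and $\tau>0$. The function $\chi(t)=H_{\tau-t}[(H_tf)^2](y)$ satisfies

$$\chi'(t)=-H_{\tau-t}\big(\|\nabla H_tf\|^2\big)(y),\qquad \chi''(t)=H_{\tau-t}G_t(y).$$

Hence

$$\begin{aligned}\mathbb E\big|f(y+\sqrt\tau h)-H_\tau f(y)-\sqrt\tau\,h^T\nabla H_\tau f(y)\big|^2&=\chi(0)-\chi(\tau)+\tau\chi'(\tau)\\&=\int_0^\tau t\,H_{\tau-t}G_t(y)\,dt.\end{aligned} \tag{6}$$

Since $\partial_tH_tf=\frac12\Delta H_tf$ and $(\Delta H_tf)^2\le nG_t$, the Cauchy–Schwarz inequality gives

$$\tau^{-1}|H_\tau f-f|^2\le\frac n2\int_0^\tau(t/\tau)^{1/2}G_t\,dt. \tag{7}$$

Bessel's inequality gives $\|\nabla H_t\varphi\|^2\le t^{-1}H_t(\varphi^2)$, and so

$$\|\nabla H_\tau f-\nabla H_{\tau/4}f\|^2=\Big\|\int_{\tau/8}^{\tau/2}\nabla H_t(\Delta H_tf)\,dt\Big\|^2\le2n\int_{\tau/8}^{\tau/2}H_tG_t\,dt. \tag{8}$$

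Divide (6) by $\tau$, and sum (6)–(8) over $\tau=r_i^2$. We have $\sum_{r_i^2>t}(t/r_i^2)^{1/2}\le2$, and the intervals in (8) tile $(0,\infty)$. By (∗), the resulting sum has $L^p$ norm at most $Cnp\|G\|_p$. Adding over components and using (5), we find that every compactly supported $K$-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ satisfies

$$\Big\|\sum_i\beta_i[f]^2\Big\|_p\le CK^2n^3p^2|\operatorname{supp}f|^{1/p}, \tag{9}$$

where $\beta_i[f]$ is the quantity of Definition 1 formed for $f$.

It remains to localize. Let $\bar y$ be the center of $D$. Choose a $(1/\varrho)$-Lipschitz cutoff with values in $[0,1]$ that equals 1 within distance $2\varrho$ of $\bar y$ and vanishes beyond distance $3\varrho$. Let $f$ be its product with $\Phi-\Phi(\bar y)$. Then $f$ is $4K$-Lipschitz and $|\operatorname{supp}f|\le3^n|D|$.

The remainder $f_0=\Phi-\Phi(\bar y)-f$ is $5K$-Lipschitz and vanishes within distance $\varrho$ of each $y\in D$. Thus $\|f_0(y+rh)\|\le5Kr^2\|h\|^2/\varrho$, and Bessel's inequality yields $\beta_i[f_0](y)\le CKnr_i/\varrho$. Since $\beta_i\le\beta_i[f]+\beta_i[f_0]$, (3) follows from (9). □

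**THEOREM 2.2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. For almost every $c$, every solution of $\Phi(y)=c$ is regular.*

*Proof.* By Rademacher's theorem and Lemma 2.1, the points at which $\Phi'$ fails to exist or $\sum_{i\ge0}\beta_i^2$ diverges form a null set. Its image under the Lipschitz map $\Phi$ is null. By the area formula [8], the image of $\{y\mid\det\Phi'(y)=0\}$ is also null. □

## 3. Superlinear convergence of projection algorithms.

Write $R(y)=\Phi(y)-c$. For the map (2), one evaluation of $R$ costs one projection and one gradient. Let $B(u,\rho)$ be the matrix with columns

$$\big(R(u+\rho e_k)-R(u)\big)/\rho,\qquad k=1,\dots,n,$$

and let $B^\dagger$ denote the pseudoinverse of $B$.

The basic operation is a *chord cycle*. Its data are a point $y$, an integer $a$, and positive integers $\ell,m,J$. It sets

$$\rho_0=2^{-a+\ell},\qquad u_0=y+\rho_0h_0,\qquad B=B(u_0,\rho_0),$$

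and then computes

$$\rho_t=2^{-a-tm-\ell},\qquad u_t=u_{t-1}-B^\dagger R(u_{t-1})+\rho_th_t,\qquad t=1,\dots,J. \tag{10}$$

Including $R(u_J)$, the cycle costs $J+n+1$ evaluations. Each step aims to gain $m$ binary digits. The random terms are present because $\beta_i$ controls the linearization error only in mean square.

**LEMMA 3.1.** *Suppose that $R$ is $K$-Lipschitz with $K\ge1$, that $R(y^*)=0$, and that*

$$\|y-y^*\|\le K2^{-a},\qquad\|A_{a-\ell}(y^*)^{-1}\|\le K,\qquad2^\ell\ge4K\sqrt n.$$

*Then $\|R(u_J)\|\le K\|u_J-y^*\|\le2^{-a-Jm}$, except with probability at most*

$$8(n+J)\,2^{m+5\ell}\sum_{q=a-\ell}^{a+Jm+\ell}\beta_q(y^*)+(J+1)\exp\Big(-\frac{4^\ell}{32K^2}\Big). \tag{11}$$

*Proof.* Let $V$ be the sum over $q$ in (11), and set

$$\Lambda=2^\ell,\qquad \eta=2^{-m}\Lambda^{-5},\qquad A=A_{a-\ell}(y^*),\qquad d(u)=\|R(u)-A(u-y^*)\|.$$

By telescoping the matrices $A_q(y^*)$, we obtain $\big(\mathbb E\,d(y^*+\rho_th)^2\big)^{1/2}\le\rho_tV$ for $0\le t\le J$. If $\|v-y^*\|\le2\rho_t$, the density of $v+\rho_th$ relative to the law of $y^*+\rho_th$ has $L^2$ norm at most $e^2<8$. Therefore

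$$\mathbb P\{d(v+\rho_th)>\eta\rho_t\}\le8V/\eta. \tag{12}$$

Let $v_0=y$ and $v_t=u_{t-1}-B^\dagger R(u_{t-1})$. Then $u_t=v_t+\rho_th_t$, with $h_t$ independent of $v_t$. Consider the following conditions:

(i) $\|h_t\|\le\Lambda/(2K)$ for $0\le t\le J$;

(ii) $d\le\eta\rho_0$ at $u_0$ and at each point $u_0+\rho_0e_k$;

(iii) for $1\le t<J$, if $\|v_t-y^*\|\le\rho_t$, then $d(u_t)\le\eta\rho_t$.

By (12) and the bound $\mathbb P\{\|h\|>\sqrt n+s\}\le e^{-s^2/2}$, the probability that one of them fails is at most (11).

Suppose that all three hold. By (ii),

$$\|B-A\|\le2\sqrt n\,\eta\le\Lambda\eta/(2K)\le1/(2K),$$

so $B$ is invertible and $\|B^{-1}\|\le2K$. We show by induction that $\|v_t-y^*\|\le\rho_t$. This is true for $t=0$. If it is true for $t$, then (i) gives $\|u_t-y^*\|\le\Lambda\rho_t/K$. For $t<J$, it follows that

$$\begin{aligned}\|v_{t+1}-y^*\|&\le\|B^{-1}\|\big(\|B-A\|\,\|u_t-y^*\|+d(u_t)\big)\\&\le2\Lambda^2\eta\rho_t\le2^{-m}\Lambda^{-2}\rho_t\le\rho_{t+1}.\end{aligned}$$

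Hence $K\|u_J-y^*\|\le\Lambda\rho_J=2^{-a-Jm}$. □

We now use chord cycles to accelerate a given deterministic sequence $\{z_j\}$. The algorithm maintains a point $y$ and an integer $i$ with $\|R(y)\|\le2^{-i}$. To *try $u$ with gain $g$* means to replace $(y,i)$ by $(u,i+g)$ if

$$\|R(u)\|\le2^{-i-g}\qquad\text{and}\qquad\|u-y\|\le2^{-i/2},$$

and to leave $(y,i)$ unchanged otherwise.

**ALGORITHM 1.** In round $j=0,1,2,\dots$, perform the following steps.

1. Stop and return $z_j$ if $R(z_j)=0$. Otherwise, let $b_j=\lfloor-\log\|R(z_j)\|\rfloor$. If $j=0$, or $i<b_j$, or $\|y-z_j\|>2^{-b_j/2}$, reset $(y,i)$ to $(z_j,b_j)$.
2. Set $a=i$, $J=\lceil\log\max(a,4)\rceil$, $\ell=\lceil\log J\rceil$, and $m=\max(1,\lfloor J/2\rfloor-12\ell)$. Run a chord cycle from $y$, and try $u_J$ with gain $Jm$.
3. Try $y-B(y,2^{-i})^\dagger R(y)$ with gain 1.

A round costs $J+2n+3$ evaluations.

**THEOREM 3.2.** *Suppose that $\Phi$ is Lipschitz continuous and that $z_j\to y^*$, where $y^*$ is a regular solution of $\Phi(y)=c$. Then either Algorithm 1 stops at an exact solution or, with probability one, $y$ stays within $\epsilon$ of $y^*$ after at most $(2+o(1))M(\epsilon)$ evaluations, as $\epsilon\downarrow0$.*

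*Proof.* Suppose that the algorithm does not stop. In this proof, constants may depend on $\Phi$ and $y^*$. Choose $K\ge1$ such that $R$ is $K$-Lipschitz, $\|A_q(y^*)^{-1}\|\le K$ for large $q$, and

$$\|u-y^*\|\le K\|R(u)\|\qquad\text{for all }u\text{ near }y^*. \tag{13}$$

After Step 1 of round $j$, and for the rest of that round, we have $i\ge b_j$ and $\|y-z_j\|\le3\cdot2^{-b_j/2}$. Since $b_j\to\infty$, it follows that $i\to\infty$ and $y\to y^*$, uniformly over the random choices. Hence there is a deterministic $j_0$ such that $\|y-y^*\|\le K2^{-i}$ throughout all rounds $j\ge j_0$. After enlarging $j_0$, these rounds have three further properties.

First, Step 1 never decreases $i$. Indeed, if $i\ge b_j$, then (13) gives $\|y-z_j\|\le2K2^{-b_j}\le2^{-b_j/2}$, and no reset occurs.

Second, the trial in Step 3 succeeds. By differentiability at $y^*$, we have $B(y,2^{-i})\to\Phi'(y^*)$ and $R(y)=\Phi'(y^*)(y-y^*)+o(2^{-i})$, uniformly for $\|y-y^*\|\le K2^{-i}$. The trial point is therefore within $o(2^{-i})$ of $y^*$.

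Third, Lemma 3.1 applies in Step 2, and its conclusion implies that the trial succeeds. Given the past, the probability of failure is thus at most

$$\pi(a)=C\,\frac{\sqrt a}{(\log a)^6}\sum_{|q-a|\le J^2}\beta_q(y^*)+a^{-2}.$$

Here we have used $J\le2^\ell<2J$ and, for large $a$, $2^m\le\sqrt{2a}\,J^{-12}$.

By the first two properties, each value of $a$ occurs in at most one round $j\ge j_0$. Each $q$ appears in $\pi(a)$ for $O(\log^2q)$ values of $a$, all comparable to $q$. Summing over the rounds $j\ge j_0$ in which Step 2 fails, we obtain

$$\mathbb E\sum_{\text{failures}}\frac{(\log a)^3}a\le C+C\sum_{q\ge2}\frac{\beta_q(y^*)}{\sqrt q\,\log q}<\infty.$$

The last series converges by the Cauchy–Schwarz inequality and regularity of $y^*$. With probability one, therefore, only $O(L/\log^3L)$ failures have $a\le L$.

We count the evaluations made before $i$ reaches $L$. Rounds that fail, or that have $a<L/\log^3L$, cost $O(L/\log^2L)$ in all. Each remaining round raises $i$ by at least $Jm$ at a cost of $J+2n+3$, where

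$$J=(1+o(1))\log L,\qquad m=\big(\tfrac12+o(1)\big)\log L.$$

The gains $Jm$ add up to at most $L+O(\log^2L)$, so these rounds cost at most $(2+o(1))L/\log L$. The result follows by taking $L=\lceil\log(K/\epsilon)\rceil$. □

For problem (1), we take $\Phi$ from (2) and use the sequence

$$z_{j+1}=z_j-R(z_j). \tag{14}$$

The points $x_j=P(z_j)$ satisfy $x_{j+1}=P(x_j-\nabla F(x_j)+c)$, so this is the gradient projection method with unit steplength.

**THEOREM 3.3.** *Suppose that Assumption 1 holds. For almost every $c$, and for every $z_0$ for which $\{x_j\}$ is bounded, the following statements are true:*

(i) *$\{x_j\}$ converges to a stationary point $x^*$ of* (1), *which is a minimizer if $F$ is convex;*

(ii) *with probability one, the points $P(y)$ produced by Algorithm 1 stay within $\epsilon$ of $x^*$ after at most $(2+o(1))M(\epsilon)$ projections and as many gradient evaluations.*

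*Proof.* Take $c$ as in Theorem 2.2. The projection inequality and the Lipschitz bound on $\nabla F$ show that the objective decreases by at least $\frac12\|x_{j+1}-x_j\|^2$ at step $j$. Since $\{x_j\}$ is bounded, $x_{j+1}-x_j\to0$. Since $z_{j+1}=x_j-\nabla F(x_j)+c$, the sequence $\{z_j\}$ is bounded and $R(z_j)=z_j-z_{j+1}\to0$.

The cluster points of $\{z_j\}$ therefore form a connected set of zeros of $R$. These zeros are regular, hence isolated, so $\{z_j\}$ converges to one of them. This proves (i). Part (ii) follows from Theorem 3.2, because $P$ is nonexpansive. □

The same rate applies to splitting methods, with no smoothness assumption on either term.

**COROLLARY 3.4.** *Let $T_1,T_2$ be maximal monotone operators on $\mathbb R^n$. For almost every $(v,w)$ for which*

$$v\in T_1(x)+T_2(x-w)$$

*is solvable, Algorithm 1 finds a solution to accuracy $\epsilon$, with probability one, using at most $(2+o(1))M(\epsilon)$ evaluations of each resolvent $Q_\nu=(I+T_\nu)^{-1}$.*

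*Proof.* Fix $\zeta=v-w$, and let $\Phi_\zeta(y)=Q_1(y)-Q_2(2Q_1(y)-y+\zeta)$. With $x=Q_1(y)$, we have $y-x\in T_1(x)$, and $\Phi_\zeta(y)=w$ is equivalent to $v-(y-x)\in T_2(x-w)$.

The map $I-\Phi_\zeta$ is a Douglas–Rachford operator and is firmly nonexpansive [13]. Hence (14), with $c=w$, converges to a zero whenever one exists. Theorems 2.2 and 3.2 apply for each $\zeta$. The exceptional pairs $(\zeta,w)$ form a continuous image of a Borel set, which is measurable, and Fubini's theorem completes the proof. □

The $o(1)$ term in Theorem 3.3 depends on the instance. Under strong convexity, it can be bounded explicitly.

**THEOREM 3.5.** *There is an absolute constant $C_0$ with the following property. Suppose that*

(i) *$\Omega$ is nonempty, closed, and convex;*

(ii) *$F$ is $(1/\kappa)$-strongly convex on $\mathbb R^n$, with 1-Lipschitz gradient;*

(iii) *$c$ is uniformly distributed on a ball of radius $\sigma$; and*

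(iv) *$L=\lceil\log(\kappa\sigma/\epsilon)\rceil\ge(2n\kappa)^{C_0}$.*

*Given $\kappa,\sigma,\epsilon$ and a point with $\|R(y)\|\le\sigma$, a randomized algorithm returns a point within $\epsilon$ of the solution of* (1), *using an expected number of evaluations of at most*

$$\Big(2+C_0\,\frac{\log(2n\kappa\log L)}{\log L}\Big)\frac L{\log L}.$$

*A suitable starting point is reached from any $z_0$ by $\lceil\kappa\ln\max(1,\|R(z_0)\|/\sigma)\rceil$ steps of* (14).

*Proof.* The map $I-\Phi=(I-\nabla F)\circ P$ is a contraction with constant $1-1/\kappa$. Hence each step (14) multiplies $\|R\|$ by at most $1-1/\kappa$, which proves the last statement. It also follows that $\Phi$ has a $\kappa$-Lipschitz inverse and that $\|A_q(y)^{-1}\|\le\kappa$ for all $q$ and $y$. Replacing $R$ by $R(\sigma\,\cdot)/\sigma$, we may assume that $\sigma=1$.

The point $y^*=\Phi^{-1}(c)$ lies in a fixed ball $D$ of radius $\kappa$. Since $\Phi$ is 2-Lipschitz, the density of $y^*$ is at most $(2\kappa)^n/|D|$. Lemma 2.1, with $p=n\ln(6\kappa)$, gives

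$$\mathbb E\,S(y^*)\le\big(\mathbb E\,S(y^*)^p\big)^{1/p}\le Cn^3p^2(6\kappa)^{n/p}\le Cn^5\ln^2(6\kappa). \tag{15}$$

Set $\omega=\lceil\log L\rceil$, $K=2\kappa$, $J=n\omega$, and $\ell=\lceil\log(8K\sqrt n\,\omega)\rceil$. Let $m\in[1,\omega]$ be an integer, to be chosen below.

The algorithm first takes $\ell\lceil\kappa\rceil$ steps of (14) and sets $i=\ell$. While $i<L$, it runs a chord cycle with $a=i$. If $\|R(u_J)\|\le2^{-i-Jm}$, it replaces $(y,i)$ by $(u_J,i+Jm)$. Otherwise, it takes $\lceil\kappa\rceil$ steps of (14) from $y$ and increases $i$ by one. The inequality $\|R(y)\|\le2^{-i}$ is maintained, so the final point $P(y)$ has the required accuracy.

There are at most $L/(Jm)+1$ successful cycles, each costing at most $J(1+2/\omega)$. Each value of $a$ occurs at most once. By Lemma 3.1 and the Cauchy–Schwarz inequality, the expected number of failures, given $c$, is at most

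$$8(n+J)2^{m+5\ell}(Jm+2\ell+1)\sqrt{(L+Jm+\ell+1)\,S(y^*)}+L(J+1)e^{-2n\omega^2}.$$

The last term is at most 1, and each failure costs $J+n+1+\lceil\kappa\rceil$. By (15), the expected total cost is at most

$$\frac Lm\Big(1+\frac2\omega\Big)+\Pi\,2^m\sqrt L,\qquad\text{where }\Pi=(2n\kappa\omega)^C.$$

Choose $m=\lfloor\frac12\log L-\log\Pi-2\log\omega\rfloor$. If $C_0$ is large enough, (iv) ensures that $m\ge\frac14\log L$. The second term is then at most $L/\omega^2$, and the stated bound follows. □

## 4. A lower bound on a class-$C^2$ identifiable surface.

Fix $n\ge4$. In this section, constants may depend on $n$. Let $f_1,f_2$ be positive $C^2$ functions on $\mathbb R$ with $\frac12\le f_\nu''\le\frac32$, and let $F_0(\xi)=\frac12\|\xi\|^2+\frac12\xi_1\xi_2$. We consider two instances of (1):

(A) $F=F_0$ and $\Omega=\{\xi\mid\xi_3\ge f_1(\xi_1),\ \xi_4\ge f_2(\xi_2)\}$;

(B) $F(\xi)=F_0(\xi)+f_1(\xi_1)+f_2(\xi_2)$ and $\Omega=\mathbb R^n$.

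The tilt $c$ is uniform on the unit ball centered at $(0,0,-2,-2,0,\dots,0)$. After the objective is scaled, both instances satisfy hypotheses (i)–(iii) of Theorem 3.5 with $\kappa=3$.

An algorithm knows $c$ and $F_0$, and it may use arbitrary measurable, randomized rules. On a query $y$, it receives $\xi=P(y)$, together with the value and first two derivatives of $f_\nu$ at $\xi_\nu$, $\nu=1,2$. In (A), this information determines $P(y)$ and, where it exists, $P'(y)$. In (B), it determines $F(y)$, $\nabla F(y)$, and $\nabla^2F(y)$. Let $x^*$ be the solution, let $\hat x_k$ be the algorithm's estimate after $k$ queries, and set

$$N(\epsilon)=\inf\{k\mid\|\hat x_k-x^*\|\le\epsilon\}.$$

The first two coordinates $s_1,s_2$ of $x^*$ satisfy

$$s_1+\tfrac12s_2+\lambda_1f_1'(s_1)=c_1,\qquad s_2+\tfrac12s_1+\lambda_2f_2'(s_2)=c_2. \tag{16}$$

In (B), $\lambda_\nu=1$. In (A), both constraints are active, with multipliers $\lambda_\nu=f_\nu(s_\nu)-c_{\nu+2}\ge1$. Their gradients are independent, so $x^*$ lies on a class-$C^2$ identifiable surface and satisfies Assumption 2 of [25]. In both cases, (16) is the optimality condition for a function of $(s_1,s_2)$ that is strongly convex with modulus $\frac12$.

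**THEOREM 4.1.** *There is a random pair $(f_1,f_2)$ as above, independent of $c$, such that, in each of* (A) *and* (B), *every algorithm satisfies*

(i) *$\mathbb E\,N(\epsilon)\ge(2-o(1))M(\epsilon)$, where the $o(1)$ term does not depend on the algorithm;*

(ii) *$\liminf_{\epsilon\downarrow0}N(\epsilon)/M(\epsilon)\ge2$ with probability one.*

*In particular, for each algorithm there is a fixed pair $(f_1,f_2)$ for which* (ii) *holds for almost every $c$ in the ball.*

*Proof.* We construct the functions, show that a query rarely gains more than about $\frac12\log j$ digits at scale $2^{-j}$, and then count queries.

*Construction.* Let $\varphi(u)=u^3(1-u)^3$ on $[0,1]$, and $\varphi=0$ elsewhere. Then $|\varphi|,|\varphi'|,|\varphi''|\le1$, and $\varphi''$ is 6-Lipschitz. For a dyadic interval $I=[k2^{-j},(k+1)2^{-j}]$ of *level* $j$, let $\varphi_I(s)=4^{-j}\varphi(2^js-k)$. Let the coefficients $\alpha_I$ be independent and uniform on $[-1,1]$. For $j\ge2^{10}$, write

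$$g=g(j)=\lfloor\log j\rfloor,\qquad\delta_j=2^{-g/2}g^{-3}.$$

Starting from $f^{[2^{10}]}(s)=1+s^2/2$, define

$$f^{[j+1]}=f^{[j]}+\delta_j\sum_{I\text{ active, of level }j}\alpha_I\varphi_I,$$

where $I$ is *active* if $|(f^{[j]}-f^{[2^g]})''|\le g^{-2}$ throughout $I$.

By induction, $|(f^{[j]}-f^{[2^g]})''|\le2g^{-2}$ for $2^g\le j\le2^{g+1}$. The second derivatives therefore converge uniformly. The limit $f$ and all the $f^{[j]}$ are positive and $C^2$, have second derivatives in $[\frac12,\frac32]$, and have derivative zero at 0. Moreover,

$$|f-f^{[j]}|\le2\delta_j4^{-j},\qquad|(f-f^{[j]})'|\le2\delta_j2^{-j}. \tag{17}$$

Let $f_1,f_2$ be independent copies of $f$. By strong convexity, $|s_1|,|s_2|\le2$.

*Clean levels.* Call level $j$ *clean* if, for $\nu=1,2$,

- all dyadic intervals of levels $j,\dots,2j$ that contain $s_\nu$ are active for $f_\nu$, and
- the distance from $2^js_\nu$ to $\frac12\mathbb Z$ is at least $g^{-2}$.

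For fixed $s$ and $g$, the sequence $(f^{[j]}-f^{[2^g]})''(s)$, $2^g\le j\le2^{g+1}$, is a martingale whose final variance is at most $g^{-6}$. By Doob's inequality, its modulus stays at most $\frac12g^{-2}$ except with probability $4g^{-2}$. The function $(f^{[j]}-f^{[2^g]})''$ varies by at most $6\delta_j\le\frac12g^{-2}$ on an interval of level $j$. Outside the exceptional event, therefore, all intervals that contain $s$ and have level in $[2^g,2^{g+1})$ are active.

Given $f_1,f_2,c_3,\dots,c_n$, equations (16) express $(c_1,c_2)$ as a $C$-Lipschitz function of $(s_1,s_2)\in[-2,2]^2$. Hence, given $f_1,f_2$, the pair $(s_1,s_2)$ has density at most $C$. Applying the martingale estimate for $g$ and $g+1$, and using Fubini's theorem, we obtain

$$\mathbb P\{j\text{ is not clean}\}\le Cg^{-2}. \tag{18}$$

*An unobserved coefficient.* Solve the problem with $f_1^{[j]},f_2^{[j]}$ in place of $f_1,f_2$. Let $I_\nu^j$ be the leftmost interval of level $j$ that contains coordinate $\nu$ of this solution. By (17) and strong convexity, that coordinate is within $C\delta_j2^{-j}$ of $s_\nu$. Hence, if $j$ is large and clean, $s_\nu$ lies in the interior of $I_\nu^j$.

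Let $k(j)\in\{1,2,\dots,\infty\}$ be the index of the first query whose returned point has $\xi_1\in I_1^j$ or $\xi_2\in I_2^j$.

Let $\alpha$ be the coefficient of $f_2$ attached to $I=I_2^j$, and condition on all other random quantities. Since $I$ is determined by $c$ and the coefficients of levels below $j$, $\alpha$ is still uniform on $[-1,1]$.

Changing $\alpha$ changes $f_2$ only inside $I$. A projection onto a convex set is characterized by a local condition at the projected point. Hence an answer with $\xi_2\notin I$ that is correct for one value of $\alpha$ is correct for all values. By induction on the queries, $k(j)$, the estimates $\hat x_k$ with $k<k(j)$, and query number $k(j)$ do not depend on $\alpha$. Neither does the coordinate $\xi_1$ returned for that query, since $\Omega$ is a product whose factor containing $\xi_1$ does not involve $f_2$.

Let $q$ be any number that does not depend on $\alpha$, and let $l$ be an integer with $j<l\le2j$. We claim that, for large $j$,

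$$\mathbb P\{j\text{ is clean and }|s_1-q|\le2^{-l}\}\le C\,2^{j-l}\,2^{g/2}g^7. \tag{19}$$

Set $\gamma=2^{-l}$, and suppose that the event occurs for two values $\alpha$ and $\tilde\alpha$. Tildes mark quantities that belong to $\tilde\alpha$. We have $|s_1-\tilde s_1|\le2\gamma$, so the first equation in (16) gives $|s_2-\tilde s_2|\le C\gamma$. By (17), $|f_2-\tilde f_2|\le C\gamma$, and hence $|\lambda_2-\tilde\lambda_2|\le C\gamma$. The second equation in (16) now gives

$$|f_2'(s_2)-\tilde f_2'(\tilde s_2)|\le C\gamma.$$

Let $\psi$ be obtained from $f_2^{[j]}$ by adding all terms of levels $j,\dots,l-1$, whether active or not. Since $j$ is clean, $\psi$ and $f_2^{[l]}$ have the same first two derivatives at $s_2$. The same holds for $\tilde\psi$ and $\tilde f_2^{[l]}$ at $\tilde s_2$. By (17),

$$|\psi'(s_2)-\tilde\psi'(\tilde s_2)|\le C\gamma.$$

Also, $|\tilde\psi''(\tilde s_2)|\le\frac32$ and $\tilde\psi''$ is $(6/\gamma)$-Lipschitz, so $|\tilde\psi'(\tilde s_2)-\tilde\psi'(s_2)|\le C\gamma$. Since $\psi-\tilde\psi=\delta_j(\alpha-\tilde\alpha)\varphi_I$, we conclude that

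$$\delta_j\,|\alpha-\tilde\alpha|\,|\varphi_I'(s_2)|\le C\gamma.$$

Because $j$ is clean, $|\varphi_I'(s_2)|\ge C^{-1}2^{-j}g^{-4}$. This bounds the diameter of the set of admissible $\alpha$ and proves (19). The same argument applies with the indices 1 and 2 exchanged.

*Counting.* Let $w(j)=\lceil g/2+9\log g\rceil$. Call a sufficiently large level $j$ *good* if it is clean and

(a) either $k(j)=\infty$, or the point returned for query $k(j)$ satisfies $|\xi_\nu-s_\nu|>2^{-j-w(j)}$ for $\nu=1,2$;

(b) $\|\hat x_k-x^*\|>2^{-j-3g}$ for all $k<\min(k(j),j)$.

All other levels are *bad*. Apply (19) with $l=j+w(j)$ for (a), and with $l=j+3g$ and a union bound over $k$ for (b). Together with (18), this gives

$$\mathbb P\{j\text{ is bad}\}\le C/(\log j)^2,\qquad j\ge2, \tag{20}$$

where $C$ does not depend on the algorithm.

Let $L$ be the largest integer with $L+3g(L)\le\log(1/\epsilon)$, and let $\Gamma$ be the number of good levels up to $L$. If $j<j'$ are good, then $I_\nu^{j'}\subset I_\nu^j$, and so $k(j)\le k(j')$. By (a), this inequality is strict when $k(j)<\infty$ and $j'\ge j+w(j)$. Each finite value of $k(\cdot)$ is thus taken by at most $w(L)$ good levels up to $L$. Applying (b) to the largest such level, we obtain

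$$N(\epsilon)\ge\Gamma/w(L),\qquad w(L)=\big(\tfrac12+o(1)\big)\log L.$$

By (20), $\mathbb E\,\Gamma=(1-o(1))L$, which proves (i). Also by (20), the sum of $1/j$ over the bad levels has finite expectation. Kronecker's lemma then gives $\Gamma/L\to1$ with probability one, which proves (ii). The last statement follows from Fubini's theorem. □

Instance (A) shows that the number of projections in Theorems 3.3 and 3.5 is asymptotically optimal, and instance (B) shows the same for the number of gradients. In (A), the Newton subproblem of [25], which minimizes a quadratic model over $\Omega$, is the problem itself. Thus solving even one such subproblem to accuracy $\epsilon$ can require $(2-o(1))M(\epsilon)$ Euclidean projections.
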